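\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Fa}{\mathrm{Fa}}
\newcommand{\HypPa}{\mathrm{HypPa}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Higher-Order Causal Structure Learning\\ with Latent and Selection Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal structure learning usually relies on conditional independence, but the absence of a higher-order interaction also carries causal information. Enouen et al.\ recently characterized this information for directed acyclic hypergraphs (HDAGs), assuming that every variable is observed and that the distribution is faithful. In this work, we remove the first assumption and prove that the second holds for almost all parameters. We first give a sound and complete graphical criterion for conditional multi-independence in discrete HDAGs with arbitrary latent and selection variables. We then prove that two such HDAGs are hyper Markov equivalent exactly when they have the same observable body and the same unshielded multicolliders. In particular, a missing interaction among three variables can certify that a mechanism is unconfounded. We next show that the observable body counts the parameters of the hyper Markov model, and that equivalence is decidable in polynomial time. We finally give an algorithm which recovers the equivalence class with quadratically many tests when Markov blankets are bounded.
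\end{abstract}

\section{Introduction}

A basic question in causal structure learning is which structures can be told apart from observational data. When all variables are observed, two DAGs imply the same conditional independences exactly when they share a skeleton and unshielded colliders \citep{verma1990}. In most applications, however, some causes are unmeasured and the sample is selected.

For conditional independence, this setting is described by maximal ancestral graphs \citep{richardson2002}. Skeletons and unshielded colliders no longer determine equivalence. The known characterizations use discriminating paths \citep{spirtes1997,ali2009}, minimal collider paths \citep{zhao2005}, or parametrizing sets \citep{hu2020}, and \citet{meek2026} recently extended the theory to separable mixed graphs. Selection is also known to generate arbitrary hierarchical log-linear models \citep{lauritzen1998}, and its constraints beyond independence are studied by \citet{armen2018} and \citet{carey2025}.

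A separate line of work restricts which parents may interact inside a mechanism \citep{neil1999}. \citet{enouen2025} encode such restrictions by an HDAG and detect them through conditional multi-independence, the vanishing of a log-linear interaction. Their main theorem (Theorem 1 there) states that an HDAG is identifiable up to its body and its unshielded multicolliders. It requires causal sufficiency, and they name latent confounding as a direction for future work. Their argument also assumes a faithfulness condition without showing that it can be satisfied.

In this work, we characterize hyper Markov equivalence with no restriction on the number or position of latent and selection variables. The contributions are the following.
\begin{enumerate}
\item We determine all multi-independences which an HDAG implies among its observed variables, and prove that almost every parameter is faithful, for all finite state spaces (Theorem~\ref{thm:sep}).
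\item We prove that the observable body and the unshielded multicolliders are complete invariants (Theorem~\ref{thm:main}, our main result). The theorem of \citet{enouen2025} is the case with no latent and no selection variables.
\item We parametrize the resulting models, decide equivalence in polynomial time, and learn the equivalence class by scores or by tests (Theorems~\ref{thm:param}--\ref{thm:alg}).
\end{enumerate}

\section{Hypergraph Methods}

Throughout, $V$ is finite and $X_j$ takes values in $\{0,\dots,n_j-1\}$ with $n_j\ge2$. We write $T+w$ and $T-w$ for adding and removing one element. A \emph{complex} is a family of sets closed under taking subsets, and its members are \emph{faces}.

\subsection{Fully Observed Models}

\begin{definition}\emph{HDAG} \citep{enouen2025}.
An HDAG $\cH$ assigns to each $j\in V$ a nonempty complex $\HypPa(j)$ of subsets of $V-j$, with union $\Pa(j)$, such that the arrows from $\Pa(j)$ to $j$ form a DAG. The \emph{family} of $j$ is $\Fa(j)=\Pa(j)+j$. The distributions of $\cH$ are
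\begin{equation}\label{eq:model}
\log p(x)=\sum_{j\in V}\Big(\sum_{R\in\HypPa(j)}\theta_{R,j}(x_j,x_R)-\mathcal Z_j(x_{\Pa(j)})\Big).
\end{equation}
The entries of the tables $\theta$ are free real parameters, and $\mathcal Z_j$ normalizes the $j$-th summand to be $\log p(x_j\mid x_{\Pa(j)})$.
\end{definition}

\subsection{Models with Latent and Selection Variables}

\begin{definition}\emph{Observed Distribution}.
Partition $V=O\sqcup L\sqcup S$ into observed, latent and selection vertices, and let $d=|O|$. A \emph{margin} is a set $M\subseteq O$, and its observed distribution is $p_M(x_M)=p(x_M\mid X_S=0)$.
\end{definition}

We take selection vertices to be childless. This loses nothing, since their selected values can be substituted into the tables of their children.

\begin{definition}\emph{Conditional Multi-independence} \citep{enouen2025}.
Let $T\subseteq M\subseteq O$ with $|T|\ge2$. The set $T$ is \emph{multi-independent in $M$} (that is, given $M\setminus T$) if $\log p_M$ is a sum of functions, each of which omits some variable of $T$. Otherwise it is \emph{multi-dependent}. Two HDAGs with the same observed set are \emph{hyper Markov equivalent} if the multi-independences which hold for all parameters are the same in both. Their latent and selection sets may differ.
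\end{definition}

For $|T|=2$ this is conditional independence. We will use the standard log-linear expansion
\begin{equation}\label{eq:lambda}
\log p_M=\sum_{T\subseteq M}\lambda^M_T,\qquad
\lambda^M_T(x_T)=\sum_{E\subseteq T}(-1)^{|T\setminus E|}\log p_M(x_E,0_{M\setminus E}).
\end{equation}
The alternating sum annihilates every function which omits a variable of $T$. Hence $T$ is multi-independent in $M$ exactly when $\lambda^M_{T'}\equiv0$ for all $T'\supseteq T$. Call a function \emph{additive over} a complex $\cK$ if it has the form $\sum_{F\in\cK}f_F(x_F)$. Then $\log p_M$ is additive over $\cK$ exactly when $\lambda^M_T\equiv0$ for all $T\notin\cK$.

\section{Structure Identifiability}

\subsection{Separation in Margins}

Before the main theorem, we need to know which multi-independences an HDAG implies. For $W\subseteq O$, let $V_W$ consist of $W\cup S$ and all their ancestors, and let $a(W)=V_W\cap O$. A margin $A$ is \emph{ancestral} if $a(A)=A$.

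\begin{definition}\emph{Interaction Complex}.\label{def:K}
For a margin $M$, let $\cG_M$ be the moral graph on $V_M$, which joins two vertices when both lie in $\Fa(j)$ for some $j\in V_M$. The vertices of $V_M\setminus(M\cup S)$ are \emph{hidden}. A \emph{cluster} $Q$ is a connected component of the subgraph they induce, and its \emph{boundary} $\partial Q$ is its set of neighbors in $M$. The complex $\cK_M$ consists of $\emptyset$ and all $T\subseteq M$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $T=R+j$ for some $j$ and $R\in\HypPa(j)$, or
\item $T\subseteq\Pa(j)$ for some $j\in V_M$, or
\item $T\subseteq\partial Q$ for some cluster $Q$.
\end{enumerate}
For $w\in M$ we write $N_M(w)=\{t\in M-w:\{t,w\}\in\cK_M\}$.
\end{definition}

The three types come from energy terms, normalizers, and sums over hidden variables. The definition combines moralization \citep{lauritzen1990} with the component boundaries used for collapsibility by \citet{asmussen1983}.

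\begin{theorem}\label{thm:sep}
Fix an HDAG and any finite state spaces. For every $\theta$ and every margin $M$, each subset of $M$ outside $\cK_M$ is multi-independent in $M$. For $\theta$ outside a closed Lebesgue null set, there are no other multi-independences in any margin.
\end{theorem}

We call $p_O$ \emph{faithful} when there are no others. This asks for faithfulness in the sense of \citet{klimova2015} in all margins at once. For conditional independence and unrestricted mechanisms, genericity is due to \citet{meek1995}. The new difficulty is that interactions of every order must be produced by mechanisms which may be purely additive, through latent variables which may be binary.

\subsection{Hyper Markov Equivalence}

\begin{definition}\emph{Observable Body and Multicolliders}.
The \emph{observable body} is
\[\cB=\{T\subseteq O: T\in\cK_{a(T)}\}.\]
Distinct $t,w\in O$ are \emph{linked} if $\{t,w\}\in\cB$. For $T\subseteq O$, a pair $(T,w)$ is a \emph{multicollider} if $w\in O\setminus a(T)$ and $w$ is linked to every $t\in T$. It is \emph{unshielded} if $T\notin\cB$.
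\end{definition}

\begin{theorem}\label{thm:main}
Two HDAGs with the same observed variables, and with arbitrary latent and selection variables, are hyper Markov equivalent if and only if they have the same observable body and the same unshielded multicolliders. For almost every parameter, both invariants are determined by the multi-independences of $p_O$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Complete invariants for the two kinds of constraint.}
\label{tab:inv}
\small
\begin{tabular}{|l|l|l|}
\hline
 & Conditional independence & Conditional multi-independence\\
\hline
Fully observed & skeleton, unshielded colliders & body, unshielded multicolliders\\
 & \citep{verma1990} & \citep{enouen2025}\\
\hline
Latent and selection & parametrizing sets & observable body, unshielded\\
variables & \citep{hu2020} & multicolliders (Theorem~\ref{thm:main})\\
\hline
\end{tabular}
\end{table}

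Table~\ref{tab:inv} places the theorem beside its closest predecessors. If $L=S=\emptyset$, the margin $a(T)$ has no clusters, and acyclicity excludes type (b) for $T$. The nonempty sets of $\cB$ are then the hyperedges $R+j$, and $(T,w)$ is a multicollider exactly when $T\subseteq\Pa(w)$. This recovers the theorem of \citet{enouen2025}.

With latent variables, the observable body plays the role of the parametrizing sets of \citet{hu2020}. Those sets alone determine Markov equivalence, whereas the body alone does not determine hyper Markov equivalence (Section~\ref{sec:ex}). Our proof is a direct induction on margins and does not use the theory of ancestral graphs.

A consequence is that the causal sufficiency of a mechanism can be inferred from data.

\begin{corollary}\label{cor:mech}
Let $j\in O$ not be an ancestor of $S$, and let $P=\Pa(j)\subseteq O$. Suppose that $P\notin\cB$ and $P\notin\HypPa(j)$. Then in every equivalent HDAG, $j$ has the same parents and hyperparents and is not an ancestor of a selection vertex. In particular, $j$ has no latent parent in any of them, and its causal mechanism is the observed conditional distribution of $X_j$ given $X_P$.
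\end{corollary}

For example, take a fully observed HDAG whose hyperparents have size at most one. The corollary applies to every vertex with at least three parents, or with two nonadjacent parents.

\begin{remark}
As with ordinary Markov equivalence, the theorem concerns one kind of constraint. Latent variables also produce nested equality constraints and inequalities \citep{evans2018}, so equivalent HDAGs need not generate the same set of observed distributions.
\end{remark}

\subsection{Hyper Markov Models}

Let $\cP(\cH)$ be the set of all positive distributions of $X_O$ which obey the multi-independences implied by $\cH$. The next result describes it as a marginal log-linear model in the sense of \citet{bergsma2002}. For the independence models of acyclic directed mixed graphs, such a description is due to \citet{evans2013}.

\begin{theorem}\label{thm:param}
A positive distribution lies in $\cP(\cH)$ if and only if $\lambda_T^{a(T)}\equiv0$ for every $T\notin\cB$. The set $\cP(\cH)$ is a smooth manifold of dimension
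\[\sum_{\emptyset\ne T\in\cB}\ \prod_{t\in T}(n_t-1).\]
\end{theorem}

This gives identifiability with no faithfulness requirement on the competing HDAGs.

\begin{corollary}\label{cor:bic}
Let $p_O$ be faithful to $\cH$. If $p_O\in\cP(\cH')$, then $\cB(\cH)\subseteq\cB(\cH')$, with equality only if $\cH'$ is equivalent to $\cH$. Given $m$ independent samples with log-likelihood $\ell_m$, the score
\[\sup_{q\in\cP(\cH')}\ell_m(q)-\tfrac12\dim\cP(\cH')\log m\]
is maximized exactly by the class of $\cH$, with probability tending to one.
\end{corollary}

Although the body may be exponentially large, a quadratic number of margins determines it.

\begin{theorem}\label{thm:poly}
Two HDAGs $\cH_1,\cH_2$ are equivalent if and only if $\cK^1_M=\cK^2_M$ for all margins $M=a_i(W)$ with $i\in\{1,2\}$ and $|W|\le2$. If HDAGs are given by their maximal hyperparents, equivalence is decidable in polynomial time.
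\end{theorem}

The proofs are given in the appendix.

\section{Algorithm}

We now recover the invariants of Theorem~\ref{thm:main} from an oracle for multi-independence. We search inside Markov blankets, as in \citet{margaritis1999} and \citet{pellet2008}, and orient by separating sets, as in FCI \citep{spirtes1995}.

\subsection{Step 1: Blanket Search}
Test every pair in the full margin $O$. Let $N(t)$ be the set of vertices found to be dependent with $t$. The \emph{candidates} are the sets $T$ with $|T|\ge2$ and $t\in T\subseteq N(t)+t$ for some $t$.

\subsection{Step 2: Body Selection}
For each $t$, test $T$ in $M$ whenever $t\in T\subseteq M\subseteq N(t)+t$ and $|T|\ge2$. If some test finds $T$ multi-independent, discard $T$ and record one such margin $M_T$. Output as the body the remaining candidates and the sets of size at most one.

\subsection{Step 3: Multicollider Orientation}
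For each discarded $T$, output all pairs $(T,w)$ such that $w\notin M_T$ and $w$ is linked to every vertex of $T$.

\begin{theorem}\label{thm:alg}
If $p_O$ is faithful, the algorithm returns the observable body and the unshielded multicolliders. It uses at most $\binom d2+d\,3^{\Delta}$ tests, where $\Delta=\max_t|N_O(t)|$.
\end{theorem}

\section{Examples}\label{sec:ex}

All hyperparents in these examples have size at most one, and $\ell,\ell'$ are latent.

\paragraph{Confounding.}
The HDAGs $1\to3\leftarrow2$ and $1\leftarrow\ell\to3\leftarrow2$ have the same conditional independences. In the second, the cluster $\{\ell\}$ has boundary $\{1,2,3\}$, so this triple lies in the body. In the first it does not, and Corollary~\ref{cor:mech} certifies both arrows as direct and unconfounded.

\paragraph{A discriminating path.}
Take $1\to2\leftarrow\ell\to3$ and $2\to4$, and add either $3\to4$ or $3\leftarrow\ell'\to4$. The linked pairs and the ordinary unshielded colliders agree. The bodies differ, since $\{1,3,4\}\in\cB$ only in the second case, where $\ell$ and $\ell'$ form one cluster.

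\paragraph{No conditional independences.}
On four observed variables, consider (i) the complete HDAG in the order $1,2,3,4$, (ii) one selection child for each pair, and (iii) one latent parent for each pair. None implies any conditional independence. In (iii) the body contains every set. In (i) and (ii) it consists of the sets of size at most two, but only (i) has the unshielded multicollider $(\{1,2,3\},4)$. The three are therefore pairwise inequivalent, and in (i) the mechanism of vertex $4$ is identified.

\section{Conclusion}

We have characterized hyper Markov equivalence for discrete HDAGs under arbitrary latent confounding and selection. Once the body is defined through ancestral margins, the two invariants of the fully observed theory remain complete, and they can be learned for almost every parameter. Natural next questions are a complete set of orientation rules for an equivalence class, and the combination of multi-independences with nested constraints.

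\appendix

\section{Properties of the New Definitions}

We begin with three facts about a margin $M$ and a cluster $Q$ of $M$.
\begin{enumerate}[label=(F\arabic*)]
\item If $j\in V_M$ and $\Fa(j)$ meets $Q$, then $\Fa(j)\subseteq Q\cup\partial Q\cup S$, because families are cliques of $\cG_M$.
\item Every $q\in Q$ has a directed path to $M\cup S$. Stopped on first arrival, this path runs inside $Q$ and ends in $\partial Q\cup S$. Hence $Q\subseteq V_{\partial Q}$.
\item A pair in $M$ is a face of $\cK_M$ exactly when it is an edge of $\cG_M$ or lies in the boundary of one cluster. This uses that $\{k\}\in\HypPa(j)$ for every $k\in\Pa(j)$.
\end{enumerate}

\begin{lemma}\label{lem:one}
Let $w\in O\setminus M$ and $N=N_{M+w}(w)$.
\begin{enumerate}[label=(\roman*)]
\item If $w\in a(M)$, then $\cK_M=\{T\in\cK_{M+w}:w\notin T\}\cup2^N$ and $w\in a(N)$.
\item If $w\notin a(M)$, then $N\in\cK_{M+w}$, and at least one of the following holds:
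\begin{itemize}[nosep]
\item[($\alpha$)] $\Pa(w)=N$, and the faces of $\cK_{M+w}$ containing $w$ are the sets $R+w$ with $R\in\HypPa(w)$;
\item[($\beta$)] $N+w\in\cK_{M+w}$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $V_M=V_{M+w}$, so conditions (a) and (b) on subsets of $M$ are the same for both margins. Passing from $M+w$ to $M$ hides $w$. This merges $w$ and its neighboring clusters into one cluster $Q$, and leaves the other clusters and their boundaries unchanged. By (F3), $\partial Q=N$, which gives the formula. By (F2), $w\in a(N)$.

(ii) The vertex $w$ has no child in $V_M$, since $w\notin V_M$, and none among its own ancestors. So it has no child in $V_{M+w}$, and its neighbors in $\cG_{M+w}$ are its parents.

If $\Pa(w)\subseteq M$, then $w$ borders no cluster, and every face containing $w$ is of type (a) with $j=w$. This gives ($\alpha$), and $N$ is a face of type (b). Otherwise $w$ has hidden parents, as selection vertices are childless. They lie in one cluster $Q$, the only cluster bordering $w$, and $\partial Q$ contains $w$ and $\Pa(w)\cap M$. By (F3), $N+w=\partial Q$, which gives ($\beta$).
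\end{proof}

Call $T\subseteq M$ a \emph{generator for $M$} if $T\in\cB$, or if $(T,w)$ is an unshielded multicollider for some $w\in M$. Let $\cJ_M$ be the complex of all subsets of generators. It depends only on the two invariants of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:body}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $T\subseteq W\subseteq M$ and $T\in\cK_{a(W)}$, then $T\in\cK_M$. In particular, $\cK_A\subseteq\cK_M$ for ancestral $A\subseteq M$, and $T\in\cB$ if and only if $T\in\cK_M$ for all $M\supseteq T$.
\item Let $T\subseteq M$ with $T\notin\cK_M$, and let $w\in O\setminus T$ be linked to all of $T$. Then $(T,w)$ is a multicollider if and only if $w\notin M$.
\item $\cJ_M\subseteq\cK_M$, with equality when $M$ is ancestral.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $V_{a(W)}=V_W\subseteq V_M$. The hidden vertices for $a(W)$ are all latent, so they are hidden for $M$. Thus each of (a), (b), (c) persists.

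(ii) Suppose that $(T,w)$ is a multicollider, and put $A=a(T+w)$. Every vertex of $A-w$ lies in $a(T)$ or is a proper ancestor of $w$, so $w\notin a(A-w)$. By (i), $T\subseteq N_A(w)$, and so $T\in\cK_A$ by Lemma~\ref{lem:one}(ii). By (i), $T$ is a face in every margin containing $T+w$. Hence $w\notin M$.

Suppose instead that $(T,w)$ is not a multicollider, so that $w\in a(T)\subseteq a(M)$. If $w\notin M$, then $T\subseteq N_{M+w}(w)$, and Lemma~\ref{lem:one}(i) gives $T\in\cK_M$, a contradiction.

(iii) The inclusion follows from (i) and (ii). Now let $M$ be ancestral, so that each cluster $Q$ consists of latent vertices. By (F1) and (F2), the family of any $j\in V_M$ lies in $V_{\partial Q}$ if it meets $Q$. So every edge of $\cG_M$ which touches $Q$ is an edge of $\cG_{a(\partial Q)}$. It follows that $\partial Q\in\cB$. This covers the faces of type (c), and those of type (b) with $j$ hidden.

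Faces of type (a), and faces of type (b) with $j\in V_T$, lie in $\cB$ by definition. There remains $T\subseteq\Pa(j)$ with $j\in M\setminus a(T)$. Then $(T,j)$ is a multicollider, so $T$ is a generator whether or not it lies in $\cB$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:sep}}

\paragraph{Soundness.}
The variables outside $V_M$ sum out to one in reverse topological order. By (F1), the sum over the hidden variables factors over the clusters. Thus, at $x_S=0$,
\[
p_M(x_M)\ \propto\prod_{j:\ \Fa(j)\subseteq M\cup S}p(x_j\mid x_{\Pa(j)})\ \prod_Q g_Q(x_{\partial Q})
\]
for positive functions $g_Q$. By \eqref{eq:model}, $\log p_M$ is additive over $\cK_M$.

\paragraph{Reduction to binary variables.}
Fix $T\in\cK_M$ with $|T|\ge2$. For $E\subseteq T$, let $[E]$ be the event that the variables in $E$ equal $1$ and the other variables in $M\cup S$ equal $0$. The function
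\[\Lambda(\theta)=\lambda^M_T(1,\dots,1)=\sum_{E\subseteq T}(-1)^{|T\setminus E|}\log p([E])\]
is real analytic. If it is not identically zero, its zero set is closed and null. There are finitely many pairs $(T,M)$, so, as in \citet{meek1995}, it suffices to find one $\theta$ with $\Lambda\ne0$.

We may take all variables to be binary. Indeed, given a binary model, split state $1$ of each $X_j$ into $n_j-1$ equally likely states which its children treat alike. The result is a distribution of $\cH$. This adds $-\sum_{t\in E}\log(n_t-1)$ to $\log p([E])$ and leaves $\Lambda$ unchanged.

Every binary HDAG model contains the \emph{logistic networks} on its DAG. In these, the odds of $X_j=1$ given the parents are $c_j\prod_{k\in\Pa(j)}\omega_{kj}^{x_k}$, for arbitrary positive $c_j$ and weights $\omega_{kj}$. Such parameters equal $1$ below unless we specify them.

\paragraph{Type (a).}
Let $T=R+j$. Take $\theta_{R,j}=\prod_{t\in T}x_t$ and all other tables zero. Then $\log p_M$ is $\prod_{t\in T}x_t$ plus a function of $x_R$, so $\Lambda=1$.

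\paragraph{Type (b).}
Let $T\subseteq\Pa(j)$. If $j$ is hidden, then $T$ is of type (c), so assume $j\in M\cup S$. Take $\omega_{tj}=2$ for $t\in T$, and $c_j=c$. Then $p([E])\propto(1+2^{|E|}c)^{-1}$. So $e^\Lambda$ is a rational function of $c$ with a zero or pole at $c=-1$, and it is not constant on $c>0$.

\paragraph{Type (c).}
Let $T\subseteq\partial Q$, and let $u$ be the first vertex of $Q$ in a topological order, so that $\Pa(u)\subseteq M$. Consider a general logistic network, and put $c=c_u$. The factor of $u$ pulls out of the sum over the other hidden variables, giving
\[
p(X_u=0,[E])=\frac{\gamma_E}{1+c\alpha_E},\qquad
p(X_u=1,[E])=\frac{c\beta_E\gamma_E}{1+c\alpha_E}.
\]
Here $\alpha_E=\prod_{k\in\Pa(u)\cap E}\omega_{ku}$, and $\beta_E,\gamma_E$ are positive rational functions of the parameters other than $c$. Therefore
\[
e^\Lambda=\prod_{E\subseteq T}\Big(\gamma_E\,\frac{1+c\beta_E}{1+c\alpha_E}\Big)^{(-1)^{|T\setminus E|}}.
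\]
This has a zero or pole at $c=-1/\beta_\emptyset$, and so is not constant, provided that
\begin{equation}\label{eq:distinct}
\beta_\emptyset\ne\alpha_E\ \text{ for all }E,\qquad \beta_\emptyset\ne\beta_E\ \text{ for all }E\ne\emptyset.
\end{equation}
Each inequality says that a rational function does not vanish. It is therefore enough to satisfy them one at a time.

For the first kind, put weight $2$ on the arrows of a path from $u$ as in (F2), with endpoint $y$. Then $\alpha_E=1$ and $\beta_\emptyset=p(X_y=0\mid X_u=1)/p(X_y=0\mid X_u=0)$. This ratio is not $1$, since each transition matrix along the path is invertible.

For the second kind, fix $E\ne\emptyset$. If $u$ has a parent $k\in E$, then $\omega_{ku}=2$ gives $\beta_E=2$ and $\beta_\emptyset=1$. So assume that it has none.

Let $D$ be the set of vertices of $M\cup S$ with a parent in $Q$. Say that $v$ \emph{feeds} $y\in D$ if there is a directed path of positive length from $v$ to $y$ with interior in $Q$. By (F2), every vertex of $Q$ feeds some $y$. Suppose that $q\in Q$ and $v$ are neighbors in $\cG_M$. They lie in a common family $\Fa(j)$ with $j\in Q\cup D$. Hence $q$ feeds some $y\in D$ which equals $v$ or is fed by $v$: take $y=j$ if $j\in D$, and any $y$ fed by $j$ otherwise.

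Apply this along a path through $Q$ from $u$ to $E$. We obtain $h_0=u,h_1,\dots,h_k\in Q$ and $y_0,\dots,y_k\in D$ such that
\begin{itemize}[nosep]
\item $h_i$ feeds $y_i$, and also feeds $y_{i-1}$ if $i\ge1$;
\item $y_k$ lies in $E$ or is fed by a vertex of $E$.
\end{itemize}
Choose $k$ minimal. Then $h_i$ feeds $y_l$ only for $l\in\{i-1,i\}$, since otherwise the sequence could be shortened. In particular, the $h_i$ are distinct and the $y_i$ are distinct. Likewise, for $i<k$, the vertex $y_i$ is neither in $E$ nor fed from $E$. If $y_k\in E$, put $I=Q$. Otherwise choose $e\in E$ which feeds $y_k$, and put $I=Q+e$.

Let $\xi_0,\dots,\xi_k$ be independent fair bits, and define a network as follows.
\begin{itemize}[nosep]
\item For $q\in Q$, $X_q$ is the OR of its parents in $I$, together with $\xi_i$ if $q=h_i$. An empty OR is $0$.
\item $X_{y_i}$ is the negation of the OR of its parents in $I$.
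\item All other variables are independent fair bits.
\end{itemize}
This is a limit of logistic networks. As $r\to\infty$, weights $r^2$ give an OR when $c_j=1/r$, and an OR with a fair bit when $c_j=1$. Taking reciprocals negates the gate.

In this network $X_u=\xi_0$. For $i<k$, both $[\emptyset]$ and $[E]$ require $X_{y_i}=0$, which means $\xi_i\vee\xi_{i+1}=1$. The event $[\emptyset]$ also requires $\xi_k=1$. The event $[E]$ requires $\xi_k=0$ if $y_k\in E$, and otherwise places no further condition on $\xi_k$. So for $F\in\{\emptyset,E\}$,
\[
\begin{pmatrix}p(X_u=0,[F])\\ p(X_u=1,[F])\end{pmatrix}
=\kappa\begin{pmatrix}0&1\\1&1\end{pmatrix}^{k}v_F,\qquad
v_\emptyset=\binom01,\quad v_E\in\left\{\binom10,\binom11\right\},
\]
with $\kappa>0$. The matrix is invertible, so these two probability vectors are linearly independent. By continuity they remain so in some logistic network, and there $\beta_E\ne\beta_\emptyset$. This establishes \eqref{eq:distinct}. \qed

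\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:sep}, $\cH_1$ and $\cH_2$ are equivalent exactly when $\cK^1_M=\cK^2_M$ for all $M$. By Lemma~\ref{lem:body}(i) and (ii), these complexes determine the body and the unshielded multicolliders. This proves necessity and, with Theorem~\ref{thm:sep}, the last sentence of the theorem.

Conversely, suppose that the invariants agree. Then $\cB$ and the complexes $\cJ_M$ are common to both HDAGs. We prove $\cK^1_M=\cK^2_M$ by downward induction, assuming equality for all proper supersets of $M$.

If some $w\notin M$ lies in $a_1(M)\cap a_2(M)$, then Lemma~\ref{lem:one}(i) computes both complexes from the common complex $\cK_{M+w}$, and we are done. So assume that $a_1(M)\cap a_2(M)=M$. We show that $\cK^2_M=\cJ_M$. By symmetry $\cK^1_M=\cJ_M$ as well, which completes the induction.

List $a_2(M)\setminus M$ as $w_1,\dots,w_r$ in a topological order of $\cH_1$, and put $M_k=M\cup\{w_1,\dots,w_k\}$. No $w_k$ lies in $a_1(M)$, so
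\begin{equation}\label{eq:cross}
w_k\in a_2(M_{k-1}),\qquad w_k\notin a_1(M_{k-1}).
\end{equation}
We prove $\cK^2_{M_k}=\cJ_{M_k}$ for $k=r,\dots,0$. For $k=r$ this is Lemma~\ref{lem:body}(iii). Suppose it holds for some $k\ge1$. Since $M_k\supsetneq M$, we have $\cK^1_{M_k}=\cK^2_{M_k}=\cJ_{M_k}$. Write $w=w_k$ and $N=N_{M_k}(w)$, which is the same set in both HDAGs. By \eqref{eq:cross} and Lemma~\ref{lem:one}(i),
\begin{equation}\label{eq:anc}
w\in a_2(N).
\end{equation}

\emph{Claim: $N\in\cB$.} By \eqref{eq:cross}, Lemma~\ref{lem:one}(ii) applies in $\cH_1$.

In case ($\alpha$), $N=\Pa_1(w)$ and $w\notin a_1(N)$, so $(N,w)$ is a multicollider of $\cH_1$. By \eqref{eq:anc}, it is not a multicollider of $\cH_2$. It therefore cannot be unshielded, and $N\in\cB$.

In case ($\beta$), $N+w$ lies in a generator for $M_k$. Generators are faces, and every face containing $w$ lies in $N+w$. So $N+w$ is itself a generator. There is no multicollider $(N+w,z)$ with $z\in M_k$, because $z$ would be linked to $w$ and hence lie in $N$. Thus $N+w\in\cB$. By \eqref{eq:anc}, $a_2(N+w)=a_2(N)$, so $N+w$ is a face of $\cK^2_{a_2(N)}$. Then so is $N$, which proves the claim.

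A generator for $M_k$ which is not a generator for $M_{k-1}$ either contains $w$ or forms a multicollider with $w$. In both cases it lies in $N+w$. By Lemma~\ref{lem:one}(i) in $\cH_2$, every face of $\cK^2_{M_{k-1}}$ therefore lies in a generator for $M_{k-1}$ or in $N$. By the claim, $N$ is such a generator. Hence $\cK^2_{M_{k-1}}\subseteq\cJ_{M_{k-1}}$, and Lemma~\ref{lem:body}(iii) gives equality. \qed

\subsection{Proof of Corollary~\ref{cor:mech}}

The pair $(P,j)$ is an unshielded multicollider of $\cH$, and hence of any equivalent $\cH'$. So $j\notin a'(P)$, and in particular $j$ is not an ancestor of a selection vertex in $\cH'$. Apply Lemma~\ref{lem:one}(ii) with $M=P$ and $w=j$. In $\cH$ we have $\Pa(j)\subseteq M$, so the proof of that lemma gives ($\alpha$). Thus $N=P$ and $P+j\notin\cK_{P+j}$. Since $\cH'$ has the same complex, ($\beta$) fails in $\cH'$. So ($\alpha$) holds there, which determines the parents and hyperparents of $j$. Finally, $X_j$ is independent of its nondescendants given its parents, so selection does not alter $p(x_j\mid x_P)$. \qed

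\subsection{Proof of Theorem~\ref{thm:param}}

For a positive distribution $q$ of $X_O$, call a margin $M$ \emph{good} if $\log q_M$ is additive over $\cK_M$. Thus $q\in\cP(\cH)$ when all margins are good. It suffices that all ancestral margins be good. Indeed, if $w\in a(M)\setminus M$ and $M+w$ is good, then summing out $x_w$ replaces the terms involving $w$ by one function on $N_{M+w}(w)$. So $M$ is good by Lemma~\ref{lem:one}(i), and downward induction applies.

For ancestral $A$, let $Z=\{z\in A:z\notin a(A-z)\}$ be its set of \emph{sinks}. Removing any sinks leaves an ancestral set. Every other vertex of $A$ is an ancestor of $Z\cup S$, so for $T\subseteq A$,
\begin{equation}\label{eq:sinks}
a(T)=A\iff Z\subseteq T.
\end{equation}
A \emph{cut} is a pair of disjoint nonempty sets $Y_1,Y_2\subseteq A$ such that no face of $\cK_A$ meets both, and either $Y_1\cup Y_2=Z$, or $Y_1=Z$ and $|Y_2|=1$. We write $Y=Y_1\cup Y_2$.

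\begin{lemma}\label{lem:glue}
Let $A$ be ancestral with $|Z|\ge2$, and let all its proper ancestral subsets be good.
\begin{enumerate}[label=(\roman*),nosep]
\item For each cut and each nonempty $Z'\subseteq Z$, we have $X_{Y_1\setminus Z'}\indep X_{Y_2\setminus Z'}\mid X_{A\setminus Y}$ under $q$.
\item If $X_{Y_1}\indep X_{Y_2}\mid X_{A\setminus Y}$ under $q$ for every cut, then $A$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:body}(i), each $\log q_{A\setminus Z'}$ is additive over $\cK_A$. No face meets both $Y_1$ and $Y_2$, which gives (i).

For (ii), fix $z\in Z$ and put $C=N_A(z)+z$. Suppose that $C$ contains another sink $z'$. Neither of $z,z'$ is a parent of the other, so both fall under case ($\beta$) of Lemma~\ref{lem:one}(ii). Then $C$ and $N_A(z')+z'$ are faces containing both $z$ and $z'$, and so they are equal. Hence every face which meets $Z\cap C$ lies in $C$.

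If $Z\not\subseteq C$, then $(Z\cap C,Z\setminus C)$ is a cut, and $\log q_A=\log q_{A\setminus Y_1}+\log q_{A\setminus Y_2}-\log q_{A\setminus Z}$. If $Z\subseteq C$, then $C$ is a face and $(Z,\{t\})$ is a cut for each $t\in A\setminus C$. So $\log q_A-\log q_{A\setminus Z}$ is a function of $x_C$. In both cases $A$ is good.
\end{proof}

\paragraph{The equations.}
They are necessary by the definition of $\cB$. Suppose that $q$ satisfies them. We show by induction on $|A|$ that each ancestral $A$ is good. By \eqref{eq:sinks},
\begin{equation}\label{eq:top}
\lambda^A_T\equiv0\quad\text{whenever } Z\subseteq T\subseteq A\text{ and }T\notin\cK_A.
\end{equation}
If $Z=\emptyset$, this says that $A$ is good. If $Z=\{z\}$, then $\log q(x_z\mid x_{A-z})$ is a sum of terms on faces containing $z$, minus a normalizer on $N_A(z)$. The set $N_A(z)$ is a face by Lemma~\ref{lem:one}(ii), and $A-z$ is good. So $A$ is good.

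If $|Z|\ge2$, fix a cut and a value of $x_{A\setminus Y}$. Let $f$ be the conditional distribution of $X_Y$, and let $g$ be the product of its margins on $Y_1$ and $Y_2$. For each $y\in Y$, the tables $f$ and $g$ have the same margin on $Y-y$. This is Lemma~\ref{lem:glue}(i) for $y\in Z$, and is trivial if $Y_2=\{y\}$. By \eqref{eq:top}, $\log f-\log g$ is a sum of functions which each omit a variable of $Y$. Therefore $\sum(f-g)(\log f-\log g)=0$, which forces $f=g$. So $A$ is good by Lemma~\ref{lem:glue}(ii).

\paragraph{Smoothness.}
This is an instance of the theory of \citet{bergsma2002}, and we include the short argument. Consider the functions $\lambda^{a(T)}_T(x_T)$ with $T\ne\emptyset$ and all $x_t\ne0$; the entries with some $x_t=0$ vanish identically. There are $\prod_{t\in O}n_t-1$ of them, which is the dimension of the simplex.

Let $v$ be a tangent vector at $q$ on which all their differentials vanish, and write $v_A$ for its margins. We show by induction that $v_A=0$ for ancestral $A$. The derivative of $\log q_A$ along $v$ is $v_A/q_A$. By \eqref{eq:sinks}, it is a constant plus functions which each omit a sink. Since $v_A$ sums to zero and $v_{A-z}=0$ for each sink $z$, we get $\sum v_A^2/q_A=0$. Taking $A=O$ gives $v=0$.

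These functions are thus local coordinates everywhere. The set $\cP(\cH)$ is nonempty and is defined by the vanishing of those with $T\notin\cB$. Counting the others gives the dimension. \qed

\subsection{Proof of Corollary~\ref{cor:bic}}

Faithfulness and $p_O\in\cP(\cH')$ give $\cK_M\subseteq\cK'_M$ for all $M$. So $\cB\subseteq\cB'$ by Lemma~\ref{lem:body}(i). Suppose that $\cB=\cB'$, and let $T\notin\cB$. In the margin $a'(T)$, the set $T$ is a face for neither HDAG. By Lemma~\ref{lem:body}(ii), both HDAGs have the same multicolliders $(T,w)$. They are then equivalent by Theorem~\ref{thm:main}.

There are finitely many classes on $O$. Compare the supremum of $\ell_m$ over $\cP(\cH')$ with its unrestricted maximum. If $p_O\in\cP(\cH')$, the deficit is at most $m\,\mathrm{KL}(\hat p\,\|\,p_O)=O_P(1)$, where $\hat p$ is the empirical distribution. Otherwise $p_O$ has positive distance from $\cP(\cH')$, which is closed in the open simplex. The deficit is then of order $m$, by Pinsker's inequality and the law of large numbers. So the score asymptotically selects the class of least dimension whose model contains $p_O$. By Theorem~\ref{thm:param} and the first paragraph, this is the class of $\cH$. \qed

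\subsection{Proof of Theorem~\ref{thm:poly}}

We pass from pairs to sets by composition, as is done for pairwise Markov properties by \citet{sadeghi2014}. We use two standard facts \citep{lauritzen1990}. First, a set $C$ d-separates $Y_1$ from $Y_2$ exactly when it separates them in the moral graph of the ancestors of $Y_1\cup Y_2\cup C$. Second, d-separation implies conditional independence. By definition, two sets are d-separated when all their pairs are.

Necessity is clear. For sufficiency, let $q$ be an observed distribution faithful to $\cH_2$. We show by induction that every ancestral set $A$ of $\cH_1$ is good for $q$ with respect to $\cH_1$. If $A$ has at most two sinks, then $A=a_1(Z)$ is one of the listed margins, and it is good.

Otherwise, take a cut and any $y_1\in Y_1$, $y_2\in Y_2$. The set $Z'=Z\setminus\{y_1,y_2\}$ is nonempty, so Lemma~\ref{lem:glue}(i) gives $X_{y_1}\indep X_{y_2}\mid X_{A\setminus Y}$. By faithfulness and (F3), the set $(A\setminus Y)\cup S_2$ d-separates $y_1$ from $y_2$ in $\cH_2$. It therefore d-separates $Y_1$ from $Y_2$, and $A$ is good by Lemma~\ref{lem:glue}(ii).

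Hence $q\in\cP(\cH_1)$, and faithfulness gives $\cK^2_M\subseteq\cK^1_M$ for all $M$. The reverse inclusion follows by symmetry.

Finally, $\cK_M$ consists of the subsets of polynomially many explicitly computable sets. These are $(R+j)\cap M$ for $j\in M$ and maximal $R\in\HypPa(j)$, the sets $\Pa(j)\cap M$ for $j\in V_M$, and the cluster boundaries. Two such complexes are equal when each listed set of one lies in a listed set of the other, and conversely. Only $O(d^2)$ margins need to be compared. \qed

\section{Algorithm Details}

We prove Theorem~\ref{thm:alg}. By faithfulness, Step 1 finds $N(t)=N_O(t)$, so every face of $\cK_O$ of size at least two is a candidate. By Lemma~\ref{lem:body}(iii), this includes every such set in $\cB$, and every $T$ which occurs in an unshielded multicollider. By Lemma~\ref{lem:body}(i), no set in $\cB$ is discarded.

Now let $t\in T\subseteq N(t)+t$ with $T\notin\cB$. Put $A=a(T)$ and $M=T\cup N_A(t)$. Since $\cK_A\subseteq\cK_O$, we have $M\subseteq N(t)+t$, so Step 2 tests $T$ in $M$. By Theorem~\ref{thm:sep}, the observed conditional distribution of $X_t$ given $X_{A-t}$ depends only on $x_{N_A(t)}$. Therefore
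\[\log p_M=\log p_A-\log p_{A-t}+\log p_{M-t}.\]
The set $T$ is multi-independent in $A$, and the last two terms omit $x_t$. Fixing $x_{A\setminus M}$ shows that $T$ is multi-independent in $M$, so $T$ is discarded. Thus Step 2 returns $\cB$, and Step 3 is correct by Lemma~\ref{lem:body}(ii).

Step 1 uses $\binom d2$ tests, Step 2 uses at most $3^{|N(t)|}$ tests for each $t$, and Step 3 uses none. \qed

\end{document}
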